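# Sharp Bounds on the Number of Offline Experiments for Learning Minimum-Energy Controls from Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noiseless experiments, chosen in advance, determine the minimum-energy controls of every controllable linear system with $n$ states and $m\le n$ inputs. Each experiment has a horizon from a given finite set $\mathcal T$ and records only the initial and final states. The answer is exactly $n+m\min\mathcal T$ if no horizon exceeds $n$, and $\min\{n+m\min\mathcal T,\ m(n+1)\}$ otherwise. In the first regime, the count of Baggio and Pasqualetti is therefore optimal, and mixing horizons saves nothing. Mixing horizons does help when the state matrix is known to be invertible. In that case, if some horizon is at most $n$, the optimal number is within $3n$ of $\min_{S\subseteq\mathcal T}\max\{n|S|,\ m\gcd S\}$. For two horizons $T_1<T_2\le n$ it equals $\min\{n+mT_1,\ 2n+m\gcd(T_1,T_2)\}$.

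## I. Introduction

Data-driven control replaces a model with experiments, so the number of experiments is one of its basic costs. Baggio and Pasqualetti [1] compute minimum-energy controls from *heterogeneous* data, that is, from the inputs, initial states and final states of experiments with different horizons. Their formulas need $n+mT_i$ experiments for each horizon $T_i$ that they use.

This count comes from a rank condition that treats the maps from initial state and from input to final state as unrelated matrices. In fact, all these maps are polynomials in the same $n(n+m)$ parameters. A nonlinear method, or a careful mixture of horizons, might therefore need far fewer experiments. This paper determines how much can be saved by a design that must work for every controllable system.

**Related work.** For a single horizon $T$ and zero initial state, [2] shows that between $n$ and $mT$ experiments are needed, depending on the inputs. The closest lower bounds concern one trajectory whose state is measured at every step. Shakouri, van Waarde and Camlibel [4], [5] prove a converse of the fundamental lemma [3]: an input identifies every controllable system from every initial state if and only if it is persistently exciting of order $n+1$. Peregudin and Dinh [6] show that the shortest predetermined experiments for robust stabilization, starting from the origin, last $mn+1$ steps with exact states and $m(n+1)$ steps with noisy ones. Online designs can be shorter [7].

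From [4] and [6] we borrow the idea of turning a linear dependence among the data into a bad plant. In those works the measured transitions are linear in the system matrices. Endpoint data are not, and a rank deficiency need not make the system ambiguous. Aliasing under slow sampling, and its removal by coprime periods, are known phenomena [8], [9]. To our knowledge, optimal experiment counts for heterogeneous endpoint data have not been determined before.

**Contribution.** First, we construct pairs of controllable systems that a design cannot distinguish, as two projections of one larger system. Second, we find the exact minimum size of a design for every set of horizons when $m\le n$. The lower bound applies to all reconstruction methods, and holds even among stable systems. Third, for invertible state matrices, we determine the minimum up to an additive $3n$ when some horizon is at most $n$. We determine it exactly for one or two horizons not exceeding $n$.

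**Organization.** Section II defines the problem, and Section III constructs indistinguishable systems. Sections IV and V treat general and invertible state matrices, respectively. Section VI concludes.

**Notation.** Rows and standard basis vectors $e_0,e_1,\dots$ are indexed from zero. We write $M^\dagger$ for the pseudoinverse of $M$. Matrices are real unless stated otherwise, and sets $S\subseteq\mathcal T$ are nonempty.

## II. System dynamics and experiment designs

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\ B\in\mathbb R^{n\times m},$$
and let $C_T=[B\ \ AB\ \cdots\ A^{T-1}B]$. Fix a finite set $\mathcal T$ of positive integers, with smallest element $\tau$ and largest element $\sigma$.

A *design* is a list of $N$ experiments, all chosen before any measurement is taken. Experiment $\ell$ has a horizon $t_\ell\in\mathcal T$, an initial state $x_\ell$, and an input sequence. Let $u_{\ell,j}$ be its input at time $t_\ell-1-j$, with $u_{\ell,j}=0$ for $j\ge t_\ell$. The experiment returns the final state
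$$y_\ell=A^{t_\ell}x_\ell+\sum_{j\ge0}A^jBu_{\ell,j}.$$

For a control horizon $T\ge1$, the *minimum-energy map* is
$$(x_0,x_{\rm f})\mapsto C_T^\dagger(x_{\rm f}-A^Tx_0),$$
defined on the pairs with $x_{\rm f}-A^Tx_0\in\operatorname{Im}C_T$. A design is *universal* for a class of systems if any two members that return the same $y_1,\dots,y_N$ have the same minimum-energy map.

We write $N_{\rm c}$ for the smallest size of a universal design for the controllable systems. We write $N_{\rm inv}$ for the same quantity for controllable systems with invertible $A$. Neither number depends on $T$, by the following elementary fact.

**Lemma II.1 (Controls determine the system).** For any $T\ge1$, a controllable pair $(A,B)$ is determined by $(A^T,C_T)$, and also by its minimum-energy map.

*Proof.* The matrices $A^T$ and $C_T$ give all products $(A^T)^kA^jB$ with $j<T$, and hence $C_{n+1}$. This gives $B$ and $A=[AB\ \cdots\ A^nB]\,C_n^\dagger$.

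At $x_0=0$, the minimum-energy map gives $\operatorname{Im}C_T$ and the restriction of $C_T^\dagger$ to it. Since $C_T^\dagger$ vanishes on the orthogonal complement, this determines $C_T$. Finally, $A^Tx_0$ is the only target whose optimal input from $x_0$ is zero. ∎

Thus, for both classes, a design is universal if and only if distinct members return distinct data.

## III. Construction of indistinguishable systems

An *obstruction* of order $d$ to a design consists of a controllable pair $F\in\mathbb R^{d\times d}$, $G\in\mathbb R^{d\times m}$, a row $h\in\mathbb R^{1\times d}$, and a matrix $R\in\mathbb R^{d\times n}$ such that
$$\operatorname{Im}R=\operatorname{Ker}h,\qquad hF^{t_\ell}Rx_\ell+\sum_{j\ge0}hF^jGu_{\ell,j}=0\quad\text{for all }\ell, \tag{1}$$
and such that one of the following holds:

- **(a)** $d\le n$, and $F$ has a real eigenvector $v$ with $hv=1$.
- **(b)** $d\le n+1$, and $F$ has real eigenvectors $v\ne v'$ with $hv=hv'=1$.

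Condition (1) concerns the auxiliary system $\xi(t+1)=F\xi(t)+Gu(t)$ started at $Rx_\ell$. It says that this system begins and ends every experiment in the hyperplane $\operatorname{Ker}h$.

**Theorem III.1 (Obstructions yield indistinguishable systems).** If a design has an obstruction, then two distinct controllable systems with $n$ states return the same data. Each of their eigenvalues is an eigenvalue of $F$ or lies in $(0,1)$.

*Proof.* For an eigenvector $v$ with $hv=1$, let $\Pi_v=I-vh$ be the projection onto $\operatorname{Ker}h$ along $v$. Since $\Pi_vFv=0$, we have $\Pi_vF=\Pi_vF\Pi_v$. Hence $\Pi_v$ maps trajectories of $(F,G)$ to trajectories of
$$\Sigma_v=(\Pi_vF|_{\operatorname{Ker}h},\ \Pi_vG).$$
The eigenvalues of $\Sigma_v$ are among those of $F$. We record two properties, neither of which uses controllability.

(i) By (1), $\Pi_v$ fixes both $\xi(0)=Rx_\ell$ and $\xi(t_\ell)$. Thus $\Sigma_v$ moves $Rx_\ell$ to $\xi(t_\ell)$, whichever $v$ is used.

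(ii) If $\Sigma_v=\Sigma_{v'}$ with $v\ne v'$, then $(\Pi_v-\Pi_{v'})\xi=(v'-v)h\xi$ vanishes at every state $\xi$ reachable from the origin. So $h$ vanishes on all these states.

In case (b), $\Sigma_v$ and $\Sigma_{v'}$ are controllable, since they are quotients of $(F,G)$. They are distinct by (ii).

In case (a), let $Fv=\lambda v$, and add one state:
$$\tilde F=\begin{bmatrix}F&0\\h(F-\lambda I)&\lambda\end{bmatrix},\quad \tilde G=\begin{bmatrix}G\\hG\end{bmatrix},\quad \tilde h=[h\ \ 0],\quad \tilde R=\begin{bmatrix}R\\r\end{bmatrix}.$$
Here $r$ is a row outside the row space of $R$, which exists because $d-1<n$. The enlarged system satisfies (1), and $v_\varepsilon=(v,\varepsilon)$ is an eigenvector with $\tilde hv_\varepsilon=1$ for every $\varepsilon$.

Direct substitution shows that $(\xi,\eta)\mapsto\xi+v(\eta-h\xi)$ maps trajectories of $(\tilde F,\tilde G)$ to trajectories of $(F,G)$. This map is onto, and its kernel is spanned by $v_0$. Thus $\Sigma_{v_0}$ is similar to $(F,G)$ and is controllable. By continuity, so is $\Sigma_{v_\varepsilon}$ for small $\varepsilon\ne0$. The two are distinct by (ii), because the component $\xi$ can reach any value.

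In both cases we have two distinct controllable systems on a space $W$ of dimension at most $n$. We also have a surjection $R_1:\mathbb R^n\to W$ such that the systems agree at the end of each experiment when started at $R_1x_\ell$. Complete $R_1$ to an isomorphism
$$(R_1,R_2):\mathbb R^n\to W\oplus\mathbb R^{n-\dim W}.$$
Connect both systems in parallel with one controllable system of order $n-\dim W$, whose eigenvalues lie in $(0,1)$ and avoid those of $F$. This preserves controllability. Pulling back by $(R_1,R_2)$ gives the required pair. ∎

**Example 1 (Indistinguishable systems).** Let $n=2$, $m=1$ and $\mathcal T=\{2\}$. Two impulse experiments return $B$ and $AB$, and a free experiment from $x=(1,-2)^{\mathsf T}$ returns $A^2x$. The controllable systems with $B=(1,0)^{\mathsf T}$ and
$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix}\quad\text{or}\quad A=\begin{bmatrix}0&0\\1&1/2\end{bmatrix}$$
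return the same data. Yet steering $(0,1)^{\mathsf T}$ to the origin in two steps takes zero input for the first and $u(0)=-1/4$ for the second. The next section shows that every design with three experiments of horizon two fails. □

## IV. Minimum number of experiments for controllable systems

We use the following case of a theorem of Flanders [10]. *If $k\le n$, a linear space of real $k\times n$ matrices that all have rank less than $k$ has codimension at least $n$.*

**Theorem IV.1 (Exact number of experiments).** Assume that $m\le n$ or $\tau\le n$. Then
$$N_{\rm c}=\begin{cases}n+m\tau,&\sigma\le n,\\ \min\{n+m\tau,\ m(n+1)\},&\sigma>n.\end{cases}$$
Every smaller design fails to distinguish two controllable systems whose eigenvalues all lie in $[0,1)$.

*Proof.* As in [1], $n+m\tau$ experiments of horizon $\tau$ give $A^\tau$ and $C_\tau$. If $\sigma>n$, then $m(n+1)$ impulse experiments of horizon $\sigma$ from the origin give $C_{n+1}$. Either dataset determines $(A,B)$, by Lemma II.1 and its proof.

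For the lower bound, take a design of size $N$ that distinguishes all controllable systems with eigenvalues in $[0,1)$.

*Step 1: a linear family of candidate obstructions.* Let $p=\min\{\tau,n\}$ and $k=n+1-p$, so that $1\le k\le n$. Define blocks $(F_i,h_i)$ of orders $d_i$ as follows.

- Block $0$ has order $d_0=p$. The matrix $F_0$ is the upper shift, $h_0=e_0^{\mathsf T}$, and $\mu_0=0$.
- Blocks $1,\dots,k$ have order one, with $h_i=1$ and distinct $F_i=\mu_i\in(0,1)$.

For $J\subseteq\{0,\dots,k\}$, let $P_J$ be the space of tuples $(G_i,\rho_i)_{i=0}^k$, with $G_i\in\mathbb R^{d_i\times m}$ and $\rho_i\in\mathbb R^{1\times n}$, that vanish for $i\notin J$ and satisfy $\sum_i\rho_i=0$. Consider the linear forms
$$\varphi_\ell=\sum_i\Big(\mu_i^{t_\ell}\rho_ix_\ell+\sum_{j\ge0}h_iF_i^jG_iu_{\ell,j}\Big).$$
Let $L_J$ be their common kernel in $P_J$, and let $f(J)\le N$ be their rank on $P_J$. A linear form on $P_J$ that vanishes on $L_J$ lies in the span of the $\varphi_\ell$.

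*Step 2: a dichotomy.* We claim that every nonempty $J$ satisfies one of the following:

- **(α)** For some $i\in J$, $G_i$ vanishes identically on $L_J$.
- **(β)** At every point of $L_J$, the rows $(\rho_i)_{i\in J}$ have rank less than $|J|-1$.

If both fail, a generic point of $L_J$ has $G_i\ne0$ for all $i\in J$, and its rows $\rho_i$ have rank $|J|-1$. Fix such a point. If $0\in J$, truncate block $0$ after the last nonzero row of $G_0$. This makes the block controllable and leaves each $h_0F_0^jG_0$ unchanged.

Let $(F,G,h)$ be the parallel connection of the blocks in $J$. It has order $d\le n+1$, and it is controllable because the blocks have disjoint spectra. Let the leading row of $R$ in block $i$ be $\rho_i$. Choose the remaining rows so that $R$ has rank $d-1$, which is possible as $d-1\le n$. Since $hR=\sum_i\rho_i=0$, we get $\operatorname{Im}R=\operatorname{Ker}h$. Since $F_0^{t_\ell}=0$, the equations $\varphi_\ell=0$ give the rest of (1).

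The leading basis vector of each block is an eigenvector with $hv=1$. Hence (b) holds if $|J|\ge2$, and (a) holds if $|J|=1$, as then $d\le p\le n$. By Theorem III.1, this contradicts our choice of design. The claim follows.

*Step 3: counting.* In case (α), the $md_i$ entries of $G_i$ lie in the span of the $\varphi_\ell$ and vanish on $P_{J\setminus\{i\}}$. Therefore
$$f(J)\ge md_i+f(J\setminus\{i\}). \tag{2}$$
Case (β) is impossible when $|J|=1$, so in particular $f(\{0\})\ge mp$.

In case (β), delete one of the rows $\rho_i$ and apply Flanders' theorem to the remaining $(|J|-1)\times n$ matrix. The span of the $\varphi_\ell$ then contains $n$ independent forms that involve only the $\rho_i$. These vanish on $P_{\{0\}}$, so
$$f(J)\ge n+mp\,\mathbf 1_{0\in J}. \tag{3}$$
By induction on $|J|$, (2) and (3) give
$$f(J)\ge\min\Big\{m\sum_{i\in J}d_i,\ \ n+mp\,\mathbf 1_{0\in J}\Big\}.$$
For the full set of blocks, we obtain $N\ge\min\{m(n+1),\,n+mp\}$. If $\tau\le n$, then $p=\tau$. If $\tau>n\ge m$, the minimum is $m(n+1)$. This proves the theorem for $\sigma>n$.

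*Step 4: short horizons.* Let $\sigma\le n$, so that $p=\tau$. Expand in partial fractions
$$\frac1{z^p\prod_{i=1}^k(z-\mu_i)}=\sum_{i=0}^kh_i(zI-F_i)^{-1}\gamma_i .$$
Every $\gamma_i$ is nonzero. The denominator has degree $n+1$, so $\sum_ih_iF_i^j\gamma_i=0$ for $j<n$. Also, $u_{\ell,j}=0$ for $j\ge n$.

For any nonzero row $b\in\mathbb R^{1\times m}$, the tuple $G_i=\gamma_ib$, $\rho_i=0$ therefore lies in $L_{\{0,\dots,k\}}$. This rules out (α) for the full set, and (3) gives $N\ge n+m\tau$. ∎

When no horizon exceeds $n$, the method of [1] applied to the shortest horizon thus uses the fewest experiments possible. For the values simulated there ($n=20$, $m=2$, $\mathcal T=\{3,4,5,6\}$), the optimum is $26$.

**Remark 1 (Threshold at horizon $n+1$).** For one input and a single horizon $T$, we have $N_{\rm c}=n+T$ if $T\le n$, and $N_{\rm c}=n+1$ if $T>n$. The cost rises to $2n$ and then drops in one step. □

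**Remark 2 (Meaning of the lower bound).** The bound is a worst-case statement, and the two systems depend on the design. Their controls, however, differ for almost every target. If $T>n$, their matrices $C_T^\dagger$ differ, so their optimal inputs from the origin agree only on a proper subspace of targets. □

## V. Minimum number of experiments with invertible state matrix

The proof of Theorem IV.1 relies on a nilpotent block, which erases the initial state at every horizon. Such a block is excluded when $A$ is invertible, as it is for sampled continuous-time systems. Its role is then played by aliased eigenvalues, which different horizons can separate.

### A. Aliased obstructions

For $g\le n$ and $\mu\in(0,1)$, let $h=e_0^{\mathsf T}$ and define the $g\times g$ matrix $F^{(g)}$ by
$$e_i^{\mathsf T}F^{(g)}=\mu\,e^{\mathsf T}_{(i+1)\bmod g}.$$
This matrix is invertible, and the all-ones vector is an eigenvector with $hv=1$. For $G\in\mathbb R^{g\times m}$ with rows $G_0,\dots,G_{g-1}$, let
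$$\Lambda_g(G)=\Big(\sum_{j\ge0}h(F^{(g)})^jGu_{\ell,j}\Big)_{\ell=1}^N=\Big(\sum_{j\ge0}\mu^jG_{j\bmod g}\,u_{\ell,j}\Big)_{\ell=1}^N.$$
Let $V_i=\operatorname{span}\{x_\ell:t_\ell\equiv i \bmod g\}$. We call $g$ *free* if there are linearly independent rows $r_1,\dots,r_{g-1}\in\mathbb R^{1\times n}$ with $r_iV_i=0$ for all $i$. Every common divisor of the horizons that is at most $n$ is free.

**Lemma V.1 (Cost of aliasing).** Fix a design and $g\le n$. The following hold for all but finitely many $\mu\in(0,1)$.

1. Either $\Lambda_g$ is injective, or its kernel contains a $G$ with $(F^{(g)},G)$ controllable.
2. If $g$ is free and the design is universal for invertible controllable systems, then $\Lambda_g$ is injective. In particular, $N\ge mg$.

*Proof.* Write $G_i=\sum_\zeta\zeta^ic_\zeta$, where $\zeta$ ranges over the $g$-th roots of unity and $c_\zeta\in\mathbb C^{1\times m}$. By the Hautus test, $(F^{(g)},G)$ is controllable if and only if every $c_\zeta$ is nonzero.

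Let $W(z)$ be the $N\times m$ matrix with rows $\sum_jz^ju_{\ell,j}^{\mathsf T}$. In the coordinates $c_\zeta$, the complexification of $\Lambda_g$ has matrix $M(\mu)$, where $M(z)=[W(z\zeta)]_\zeta$. Let $M_\zeta(z)$ be $M(z)$ with block $\zeta$ deleted. Then $c_\zeta$ vanishes on the complex kernel if and only if
$$\operatorname{rank}M(\mu)-\operatorname{rank}M_\zeta(\mu)=m.$$
Up to the order of its columns, $M_\zeta(z)$ equals $M_1(z\zeta)$. Hence all the $M_\zeta$ have the same generic rank, and they all attain it outside a finite set of values of $\mu$.

Outside this set, either every $c_\zeta$ vanishes on the complex kernel, or none does. In the first case $\Lambda_g$ is injective. In the second, none vanishes on the real kernel, because the real kernel spans the complex one. A generic real kernel element then has all $c_\zeta\ne0$. This proves statement 1.

For statement 2, let $R$ have rows $0,r_1,\dots,r_{g-1}$. Then $\operatorname{Im}R=\operatorname{Ker}h$ and $h(F^{(g)})^{t_\ell}Rx_\ell=0$ for all $\ell$. If $\Lambda_g$ were not injective, statement 1 would give an obstruction of type (a) with invertible $F$. This contradicts universality, by Theorem III.1. ∎

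### B. Arbitrarily many horizons

We use Rado's theorem [11] in the following form. *Subspaces $W_1,\dots,W_k$ contain linearly independent vectors $w_i\in W_i$ if and only if $\dim\sum_{i\in I}W_i\ge|I|$ for every index set $I$.* Define
$$\Psi=\min_{S\subseteq\mathcal T}\max\{n|S|,\ m\gcd S\}.$$

**Theorem V.2 (Number of experiments up to $3n$).** For every $S\subseteq\mathcal T$,
$$N_{\rm inv}\le\max\big\{n|S|,\ \ m\gcd S+n\min\{|S|,3\}\big\}. \tag{4}$$
Moreover, if $\tau\le n$, then
$$\Psi-2n<N_{\rm inv}\le\Psi+3n.$$

*Proof.* *Lower bound.* Take a universal design of size $N$. We build a set $S$ while keeping $g=\gcd S$, starting from $S=\{\tau\}$ and $g=\tau\le n$.

Suppose that $g$ is not free. Rado's theorem, applied to the annihilators of $V_1,\dots,V_{g-1}$, gives a nonempty $I\subseteq\{1,\dots,g-1\}$ with $\dim V_i\ge n-|I|+1$ for all $i\in I$. So at least $|I|(n-|I|+1)$ experiments have a horizon whose residue modulo $g$ lies in $I$, and every residue in $I$ occurs.

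Let $g'=\gcd(\{g\}\cup I)$. Choose a smallest $I'\subseteq I$ with $\gcd(\{g\}\cup I')=g'$, and set $k=|I'|\ge1$. Add to $S$ one horizon for each residue in $I'$, so that $\gcd S$ becomes $g'$. By minimality, each of these $k$ horizons strictly lowers the gcd, so $g\ge2^kg'$.

We check that $k\le|I|\le n+1-k$. If $k\le2$, this follows from $|I|\le n-1$. If $k\ge3$, then $I$ contains no two consecutive integers, so $k+|I|\le2|I|\le g\le n$. By concavity of $s\mapsto s(n+1-s)$, the number of experiments just counted is at least
$$k(n+1-k)\ \ge\ kn-(2^k-1)\ \ge\ kn-(g-g').$$
Their horizons are divisible by $g'$ but not by $g$.

Replace $g$ by $g'$ and repeat. Different rounds count disjoint sets of experiments, and the process stops because $1$ is free. Summing over the rounds gives
$$N\ge n(|S|-1)-(\tau-g)>n|S|-2n.$$
The final $g$ is free, so Lemma V.1 also gives $N\ge m\gcd S$. Hence $N>\Psi-2n$.

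*Upper bound.* Let $S=\{T_1,\dots,T_s\}$, $g=\gcd S$ and $\nu=\min\{s,3\}$. We first find polynomials $q_1,\dots,q_\nu$ in the real span of $z^{T_1},\dots,z^{T_s}$ such that $q_1(A),\dots,q_\nu(A)$ determine $A^g$ for invertible $A$. If $s\le3$, the monomials work, by Bézout's identity. Otherwise take
$$q_1(z)=z^{T_1},\qquad q_2(z)=\sum_{i=1}^sz^{T_i},\qquad q_3(z)=q_2(\beta z),$$
with $\beta$ chosen as follows.

For each $\zeta$ with $\zeta^{T_1}=1\ne\zeta^g$, the polynomial $D_\zeta(z)=q_2(\zeta z)-q_2(z)$ is nonzero. Choose a real $\beta$ such that $D_\zeta(\beta z)\ne0$ for each such $\zeta$ and each nonzero root $z$ of $D_\zeta$. Only finitely many values are excluded. With $q=(q_1,q_2,q_3)$, we then have
$$q(z)=q(z'),\quad z,z'\in\mathbb C\setminus\{0\}\quad\Longrightarrow\quad z^g=z'^g. \tag{5}$$

Let $A$ and $A'$ be invertible, with $q_i(A)=q_i(A')$ for all $i$. For each eigenvalue $\lambda$ of either matrix, consider near $q(\lambda)\in\mathbb C^3$ the branch of $(a_1,a_2,a_3)\mapsto a_1^{g/T_1}$ that takes the value $\lambda^g$. By (5), this branch depends only on the point $q(\lambda)$.

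By Hermite interpolation, some complex polynomial $H$ in three variables matches these branches to order $n$ at these finitely many points. Then $H(q(z))-z^g$ has a zero of order at least $n$ at every eigenvalue of $A$ and $A'$. The Cayley–Hamilton theorem gives
$$A^g=H(q(A))=H(q(A'))=A'^g.$$

Now let $N$ be the right-hand side of (4). For each $T_i$, run $n$ experiments from the standard basis vectors. Run the remaining $N-ns$ experiments from the origin, with horizon $T_1$. Apply inputs only during the last $g$ steps, and collect them in $U\in\mathbb R^{mg\times N}$. The final states form the matrix
$$Y=[A^{T_1}\ \cdots\ A^{T_s}\ \ 0]+C_gU.$$
A fixed matrix $K\in\mathbb R^{N\times\nu n}$ satisfies $[A^{T_1}\ \cdots\ A^{T_s}\ \ 0]K=[q_1(A)\ \cdots\ q_\nu(A)]$ for every $A$. Since $N-\nu n\ge mg$, we can choose $U$ of full row rank with $UK=0$.

Then $YK$ determines $A^g$, and hence every $A^{T_i}$. Subtracting these from $Y$ gives $C_gU$, and thus $C_g$. Lemma II.1 proves (4), which implies $N_{\rm inv}\le\Psi+3n$. ∎

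The two costs in $\Psi$ combine as a maximum rather than a sum. The reason is that the inputs that reveal $C_g$ can be applied during the same experiments that reveal the powers of $A$.

**Remark 3 (Constant factors and hardness).** A universal design gives a continuous injection from an open subset of $\mathbb R^{n(n+m)}$ into $\mathbb R^{nN}$, so $N_{\rm inv}\ge n+m$ by invariance of domain. Together with Theorem V.2, this gives $\Psi/3<N_{\rm inv}\le2\Psi$ when $\tau\le n$.

It follows that approximating $N_{\rm inv}$ within any constant factor is NP-hard when $n$, $m$ and $\mathcal T$ are written in binary. Indeed, let distinct sets $E_1,\dots,E_M$ cover $\{1,\dots,k\}$, and take distinct primes $p_1,\dots,p_k>M$. Set $T_j=\prod_{i\notin E_j}p_i$ and $n=m=\prod_ip_i$. A subfamily has gcd $1$ if it is a cover, and gcd greater than $M$ otherwise. Thus $\Psi/n$ is the minimum size of a cover, which is NP-hard to approximate within any constant [13]. The hardness of finding small subsets with a given gcd is due to Majewski and Havas [12]. □

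### C. One or two horizons

**Theorem V.3 (Exact number of experiments).** If $\mathcal T=\{T_1\}$ with $T_1\le n$, then $N_{\rm inv}=n+mT_1$. If $\mathcal T=\{T_1,T_2\}$ with $T_1<T_2\le n$, and $g=\gcd(T_1,T_2)$, then
$$N_{\rm inv}=\min\{n+mT_1,\ 2n+mg\}.$$

*Proof.* The upper bounds follow from (4). For two horizons, suppose that a universal design has size $N<\min\{n+mT_1,\,2n+mg\}$.

Introduce rows $r_1,r_2\in\mathbb R^{1\times n}$ and $w_0,\dots,w_{T_2-1}\in\mathbb R^{1\times m}$, and the linear forms
$$\varphi_\ell=r_ix_\ell+\sum_jw_ju_{\ell,j},\qquad\text{where }t_\ell=T_i.$$
Let $L$ be their common kernel, and let $L_r$ be its projection onto $(r_1,r_2)$. Let $\kappa$ be the rank of the forms on $\{r_1=r_2=0\}$. By rank–nullity, $\kappa+\operatorname{codim}L_r\le N$.

For a monic polynomial $\chi$ of degree $d$, we use $h=e_0^{\mathsf T}$ and the companion matrix $F$ with $hF^j=e_j^{\mathsf T}$ for $j<d$. Each root $\lambda$ gives the eigenvector $v=(1,\lambda,\dots,\lambda^{d-1})^{\mathsf T}$, with $hv=1$.

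*Step 1: $r_1$ and $r_2$ are dependent at every point of $L$.* Suppose that they are independent at some point. Take $\chi$ of degree $T_2+1$ with distinct roots in $(0,1)$. Let row $0$ of $R$ be zero, and let rows $1,\dots,T_2$ be independent, with row $T_i$ equal to $r_i$. Let $G$ have rows $w_0,\dots,w_{T_2-1},b$.

Since $(F,e_{T_2})$ is controllable, so is $(F,G)$ when $b$ is a large multiple of a nonzero row. This is an obstruction of type (b) with invertible $F$, a contradiction. Flanders' theorem now gives $\operatorname{codim}L_r\ge n$, and hence $\kappa<mT_1$.

*Step 2: $r_1=0$ on $L$.* Otherwise, some point of $L$ has $r_1\ne0$ and $r_2=\alpha r_1$. Since $\kappa<mT_2$, we may also arrange that $w\ne0$. Let $q(z)=z^{T_2}-\alpha z^{T_1}$ and $\chi(z)=q(z)-q(\lambda_0)$, with $\lambda_0$ real and still to be chosen.

Let $G$ have rows $w_0,\dots,w_{T_2-1}$. Let row $0$ of $R$ be zero, and let the other rows be independent, with row $T_1$ equal to $r_1$. Then $hF^{T_2}R=\alpha r_1=r_2$, so (1) holds.

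The left eigenvector of $F$ at a root $\lambda$ is unique up to scale. Its entries are the coefficients $a_j(\lambda)$ in
$$\frac{q(z)-q(\lambda)}{z-\lambda}=\sum_ja_j(\lambda)z^j.$$
The polynomials $a_j$ are nonzero, have distinct degrees, and do not depend on $\lambda_0$. So $\sum_ja_j(\lambda)w_j$ has finitely many zeros. Choose $\lambda_0$ such that $q(\lambda_0)$ is nonzero and differs from the values of $q$ at these zeros. Then $F$ is invertible and $(F,G)$ is controllable. This is an obstruction of type (a), a contradiction.

*Step 3: aliasing.* By Step 2, the entries of $r_1$ lie in the span of the $\varphi_\ell$. On $\{r_1=0\}$, these forms therefore have rank at most
$$N-n<\min\{mT_1,\ n+mg\}.$$
Choose $\mu$ so that Lemma V.1 holds for both $T_1$ and $g$. Take $F=F^{(T_1)}$, and substitute $w_j=hF^jG$. The rank of $\Lambda_{T_1}$ is less than $mT_1$, so its kernel contains a $G^\star$ with $(F,G^\star)$ controllable. By statement 2 of the lemma, $T_1$ is not free, so $T_1$ does not divide $T_2$.

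On the other hand, $g$ is free, so $\Lambda_g$ is injective. It is the restriction of $\Lambda_{T_1}$ to matrices whose rows have period $g$, so $\operatorname{rank}\Lambda_{T_1}\ge mg$. As forms in $(r_2,G)$, the $\varphi_\ell$ thus have rank less than $n+\operatorname{rank}\Lambda_{T_1}$. Hence they have a common zero with $r_2\ne0$.

Adding a large multiple of $G^\star$ makes $(F,G)$ controllable at this zero. Let row $0$ of $R$ be zero, and let the other rows be independent, with row $T_2\bmod T_1$ equal to $\mu^{-T_2}r_2$. Then $hF^{T_1}R=0$ and $hF^{T_2}R=r_2$. This is an obstruction of type (a), the final contradiction.

For a single horizon, the construction of Step 1 with the single row $r_1$ shows that $r_1=0$ on $L$, so $N\ge n+\kappa$. Since $T_1$ is free, Lemma V.1 gives $\kappa\ge\operatorname{rank}\Lambda_{T_1}=mT_1$. ∎

**Example 2 (Value of heterogeneity).** Let $n=100$ and $m=10$. The theorems give the following exact counts.

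| $\mathcal T$ | $N_{\rm c}$ | $N_{\rm inv}$ |
|---|---|---|
| $\{50\}$ | 600 | 600 |
| $\{50,100\}$ | 600 | 600 |
| $\{50,75\}$ | 600 | 450 |
| $\{50,51\}$ | 600 | 210 |

Neither invertibility nor a second horizon helps by itself. Together they reduce the count by an amount that depends on the gcd of the horizons. □

## VI. Conclusion

For noiseless offline designs and $m\le n$, we have found the exact number of heterogeneous experiments needed to learn the minimum-energy controls of every controllable system. The count of [1] at the shortest horizon cannot be improved unless some horizon exceeds the state dimension. For invertible state matrices with some horizon at most $n$, the count is governed by a trade-off between the number of horizons used and their greatest common divisor.

Our results do not give the exact value of $N_{\rm inv}$ for three or more horizons. When every horizon exceeds $n$, they determine neither $N_{\rm inv}$ nor, for $m>n$, $N_{\rm c}$. The sensitivity of the smallest designs to noise also remains to be studied.
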